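\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ms}{\mathrm{ms}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-Free Rates for Data-Adapted Kernel Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Slicing approximates a radial kernel sum by $P$ functions of one-dimensional projections, typically with an error of order $P^{-1/2}$.
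We ask how far this can be improved if directions and profiles are adapted to the sources and their weights, and the profiles may also depend on the norm of the target.
We take points in the unit ball and weights of $\ell^1$-norm one, and measure the root mean square error at each target, in the worst case over data and dimension.
For the Gauss kernel, the best possible error is $P^{-1}\exp(-(1+o(1))\sqrt{\log P\log\log P})$.
For the (inverse) multiquadric, we determine it up to powers of $\log P$.
For polynomials of degree $m\ge2$ in the squared distance, its exact order is $P^{-1-1/(2m-2)}$.
For every nonconstant scale mixture of Gaussians it is $o(P^{-1})$, which weighted subsets of the sources cannot achieve, but it is not $\mathcal O(P^{-1-\varepsilon})$ for any $\varepsilon>0$.
\end{abstract}

\section{Introduction}

Kernel density estimates, support vector machines, MMD flows and attention layers spend much of their time on sums of the type
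\begin{equation}\label{eq:sum}
s(y)=\sum_{n=1}^N w_nF(\|x_n-y\|),
\end{equation}
with sources $x_n\in\R^d$, weights $w_n\in\R$ and a basis function $F$.
The sum is needed at many targets $y_1,\ldots,y_M$, and a direct evaluation takes $N$ inner products for each of them.

Slicing \cite{H2024} needs only $P$ inner products per point.
It draws directions $\xi_1,\ldots,\xi_P$ from the unit sphere $\Sph^{d-1}$ and replaces \eqref{eq:sum} by
\begin{equation}\label{eq:slicing}
\hat s(y)=\frac1P\sum_{p=1}^P\sum_{n=1}^Nw_nf(|\langle\xi_p,x_n-y\rangle|),
\end{equation}
where the inner sums are handled by one-dimensional Fourier methods.
Rux, Hertrich and Neumayer \cite{RHN2025} compute a suitable $f$ from a regularized inverse problem.
They show that the mean square error for a single pair of points is a squared forward error plus a variance divided by $P$ \cite[Thm.~10]{RHN2025}.
Their experiments indicate that the second term dominates for regular kernels, so that a more accurate inversion would gain little.

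In \eqref{eq:slicing}, neither $f$ nor the directions depend on the data.
However, the goal is to approximate the single function $s$, and its sources and weights are known before the first target is evaluated.
This suggests looking at all approximations
\begin{equation}\label{eq:general}
\hat s(y)=\sum_{p=1}^Pg_p(\langle\xi_p,y\rangle,\|y\|),
\end{equation}
where the directions $\xi_p$ and the profiles $g_p$ may be random and may depend on the sources and weights in any way.
Besides \eqref{eq:slicing}, this form covers random Fourier features, coresets and Nystr\"om approximations.
We study the smallest error that \eqref{eq:general} can guarantee in all dimensions.

\paragraph{Contribution and Outline}
Throughout, the points lie in the unit ball, the weights satisfy $\|w\|_1=1$, and the error is the root mean square error at the worst target.
After the background in Section~\ref{sec:background}, we state the main results in Section~\ref{sec:results}.
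For scale mixtures of Gaussians, they express the best error through the Taylor coefficients $a_j$ of $F(\sqrt{2-2t})$.
Under a regularity condition on these coefficients, it equals
\[
\frac1P\,\sup_{j\ge1}\,a_jP^{-\frac1{2j}}
\]
up to powers of $\log P$.
For the Gauss kernel, this is $P^{-1}\exp(-(1+o(1))\sqrt{\log P\log\log P})$.
In comparison, directions that ignore the data cannot beat $P^{-1/2}$, and weighted subsets of the sources cannot beat $P^{-1}$.
For polynomials of degree at least two in the squared distance, our bounds match up to constants.

Section~\ref{sec:upper} contains the constructions.
Its first step is a simple correction of \eqref{eq:slicing}, which removes the bias caused by an inexact $f$ and divides the mean square error bound of \cite{RHN2025} by $P$.
Section~\ref{sec:lower} proves the lower bounds, which need no restriction on the size or regularity of the profiles.
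We combine both in Section~\ref{sec:proofs} and conclude in Section~\ref{sec:conclusions}.

\section{Background}\label{sec:background}

We review earlier work in Section~\ref{sec:related} and collect the known results that enter our proofs in Section~\ref{sec:tools}.

\subsection{Related Literature}\label{sec:related}

\paragraph{Slicing and Random Features}
Slicing for kernel sums was introduced in \cite{H2024}, and its relation to random Fourier features \cite{RR2007} is described in \cite{RQS2025}.
Dimension-free bounds of order $P^{-1/2}$ are proven in \cite{HJQ2025}, together with faster rates for quasi-Monte Carlo directions whose constants depend on $d$.
For the Gauss kernel, \cite{MSW2026,W2026} speed up the computation of the features.
This leads to the query time $\tilde{\mathcal O}(d+\varepsilon^{-2})$ for the additive error $\varepsilon$ \cite{MSW2026}.
Our question concerns the number of projections rather than the cost of each one.

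\paragraph{Coresets}
The closest earlier results come from discrepancy theory.
Phillips and Tai \cite{PT2020} approximate kernel density estimates uniformly by $P$ of their sources, with error $\sqrt d/P$ up to a logarithmic factor, and give lower bounds for such subsets.
At a fixed target, the factor $\sqrt d$ is not needed, see \cite{DM2022} and \cite[Sec.~2]{CKW2024}.
To our knowledge, the resulting rate $P^{-1}$ was the best dimension-free rate known for \eqref{eq:general} and the kernels considered here.
We use it as an ingredient in Lemma~\ref{lem:coreset}.
The expansion of Gaussian mixtures into powers of the inner product is also used in \cite{CKW2024}.

\paragraph{Variance Reduction}
Lemma~\ref{lem:correction} is a control variate argument.
The same mechanism, in which two Monte Carlo errors multiply, underlies the debiasing protocol of Gopalan, Meka, Raghavendra, Singhal and Wigderson \cite{GMRSW2025} in communication complexity.
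Treating a dominant subspace exactly and sampling only the remainder is the idea of the trace estimator Hutch++ \cite{MMMW2021}.

\paragraph{Ridge Functions}
On the sphere, \eqref{eq:general} is a sum of ridge functions.
Maiorov \cite{M1999} proved lower bounds for such sums on Sobolev classes in fixed dimension by counting sign patterns, and we follow this strategy.
We combine it with a comparison of gradient norms that Blekherman \cite{B2006} used to estimate volumes of cones of polynomials.
For homogeneous polynomial kernels, our problem is a low-rank approximation of symmetric tensors with bounded nuclear norm.
Sampling bounds for this task, in other error measures, are given in \cite{ERV2022}.

\subsection{Tools}\label{sec:tools}

\paragraph{Vector Balancing}
Let $v_1,\ldots,v_N$ be vectors of norm at most one in a real Hilbert space and let $z^0\in[-1,1]^N$.
By \cite[Thm.~1.3]{BDGL2018}, a polynomial-time randomized algorithm outputs $z\in\{-1,1\}^N$ such that $Y=\sum_n(z_n-z_n^0)v_n$ satisfies $\E\exp(\langle Y,u\rangle)\le\exp(20\|u\|^2)$ for all $u$.
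In particular,
\begin{equation}\label{eq:gsw}
\E\langle Y,u\rangle^2\le40\|u\|^2.
\end{equation}

\paragraph{Sign Patterns}
Consider $D$ real polynomials of degree at most $\ell\ge1$ in $n_0\le D$ variables.
By Warren's theorem \cite[Thm.~3]{W1968}, the number of vectors in $\{-1,1\}^D$ that occur as their signs is at most
\begin{equation}\label{eq:warren}
(4\e\ell D/n_0)^{n_0}.
\end{equation}

\paragraph{Spherical Harmonics}
We refer to \cite{M1998} for the following facts.
Let $k\ge3$, $j\ge1$, and let $\sigma$ be the uniform probability measure on $\Sph^{k-1}$.
The space $\mathcal Y_{k,j}$ of homogeneous harmonic polynomials of degree $j$ on $\R^k$ has dimension
\begin{equation}\label{eq:dim}
D_{k,j}=\frac{(k+2j-2)(k+j-3)!}{j!\,(k-2)!}\ge\frac{k^j}{j!}.
\end{equation}
For $j\ge2$, the inequality follows from $(k+2j-2)(k-1)\ge k^2$.
The spherical gradient of $Y\in\mathcal Y_{k,j}$ satisfies
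\begin{equation}\label{eq:grad}
\int\|\nabla_{\Sph}Y\|^2\,\d\sigma=j(j+k-2)\int Y^2\,\d\sigma.
\end{equation}
For every bounded Borel function $g$ on $[-1,1]$, the Funk--Hecke formula provides $\hat g_{k,j}\in\R$ with
\begin{equation}\label{eq:funk}
\int g(\langle\xi,y\rangle)Y(y)\,\d\sigma(y)=\hat g_{k,j}Y(\xi),\qquad \xi\in\Sph^{k-1},\ Y\in\mathcal Y_{k,j}.
\end{equation}
For $g(t)=t^i$, Rodrigues' formula shows that $\hat g_{k,j}$ is nonnegative, vanishes for $i<j$, and equals $j!/(k(k+2)\cdots(k+2j-2))$ for $i=j$.
Hence, if $\kappa(t)=\sum_ia_it^i$ with $\sum_i|a_i|<\infty$ and $a_i\ge0$ for $i\ge j$, then
\begin{equation}\label{eq:eigen}
\hat\kappa_{k,j}\ge\frac{a_j\,j!}{k(k+2)\cdots(k+2j-2)}\ge\frac{a_j\,j!}{(k+j-1)^j}.
\end{equation}

\subsection{Notations}
The closed unit ball of $\R^d$ is $\B^d$.
We set $\bar x=x/\|x\|$ for $x\ne0$ and $\bar0=0$.
The set $\mathcal M_d$ of \emph{data} consists of all $\mu=\sum_{n=1}^Nw_n\delta_{x_n}$ with arbitrary $N$, $x_n\in\B^d$ and $\sum_n|w_n|=1$.
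For a kernel $H$, we write $H\mu(y)=\int H(x,y)\,\d\mu(x)$, and $s_\mu$ denotes the sum \eqref{eq:sum}.
For a jointly measurable random function $u$ on $\B^d$, let
\[
\|u\|_\ms\coloneqq\sup_{y\in\B^d}\bigl(\E|u(y)|^2\bigr)^{1/2}.
\]
This quantity satisfies the triangle inequality.
Logarithms are natural, and $\asymp$ denotes two-sided bounds with positive constants that depend only on $F$.

\section{The Best Slicing Error}\label{sec:results}

A \emph{slice} is a function $y\mapsto g(\langle\xi,y\rangle,\|y\|)$ on $\B^d$ with $\xi\in\Sph^{d-1}$ and a bounded Borel function $g$.
We write $\mathcal R_P$ for the set of sums of at most $P$ slices.
For $F\in C([0,2])$, the \emph{best slicing error} is
\begin{equation}\label{eq:EP}
E_P(F)\coloneqq\sup_{d\ge1}\ \sup_{\mu\in\mathcal M_d}\ \inf_{\hat s}\ \|s_\mu-\hat s\|_\ms,
\end{equation}
where $\hat s$ runs over the random functions with realizations in $\mathcal R_P$.
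Data in a ball of radius $R$ are covered by passing to $F(R\,\cdot)$.

\begin{remark}[Scope of the Definition]\label{rem:model}
For bounded $f$, the approximation \eqref{eq:slicing} belongs to $\mathcal R_P$.
So does every linear combination of $P$ functions $F(\|z_p-\cdot\|)$ with $z_p\in\B^d$.
For any targets $y_1,\ldots,y_M\in\B^d$, the expectation of $M^{-1}\sum_m|s_\mu(y_m)-\hat s(y_m)|^2$ is at most $\|s_\mu-\hat s\|_\ms^2$.
Conversely, averaging over $y\in\Sph^{d-1}$ gives
\begin{equation}\label{eq:fubini}
\|s_\mu-\hat s\|_\ms^2\ge\E\|s_\mu-\hat s\|_{L^2(\sigma)}^2\ge\dist_{L^2(\sigma)}(s_\mu,\mathcal R_P)^2.
\end{equation}
The approximation is not fitted to a given finite set of targets, since a single slice could interpolate any values there.
\end{remark}

We call $F$ a \emph{Gaussian mixture} if
\begin{equation}\label{eq:mixture}
F(r)=F(0)-\int_{(0,\infty)}\bigl(1-\e^{-\lambda r^2/2}\bigr)\,\d\nu(\lambda)
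\end{equation}
for a nonnegative measure $\nu\ne0$ with $\int\min\{1,\lambda\}\,\d\nu(\lambda)<\infty$.
With the Poisson weights $p_j(\lambda)=\e^{-\lambda}\lambda^j/j!$, we then have for $t\in[-1,1]$ that
\begin{equation}\label{eq:aj}
F(\sqrt{2-2t})=F(\sqrt2)+\sum_{j=1}^\infty a_jt^j,\qquad a_j\coloneqq\int p_j\,\d\nu>0.
\end{equation}
The tails $A_j\coloneqq\sum_{i\ge j}a_i$ are finite, because $A_1=F(0)-F(\sqrt2)$.

\begin{theorem}[Gaussian Mixtures]\label{thm:main}
Let $F$ be a Gaussian mixture.
\begin{enumerate}[itemsep=0pt]
\item[(i)] As $P\to\infty$, we have $PE_P(F)\to0$ and $P^{1+\varepsilon}E_P(F)\to\infty$ for every $\varepsilon>0$.
\item[(ii)] Assume that $A_j\le C_0j^\gamma a_j$ for all $j\ge1$, with constants $C_0\ge1$ and $\gamma\ge0$. Set
\[
\beta_P\coloneqq\frac1P\,\sup_{j\ge1}\,a_jP^{-\frac1{2j}}.
\]
Then there are $c,C>0$ independent of $P$ such that, for all large $P$,
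\[
c\,(\log P)^{-\gamma-4}\,\beta_P\le E_P(F)\le C\,(\log P)^{\gamma+6}\,\beta_P.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Polynomials]\label{thm:poly}
Let $F(r)=q(r^2)$ with a real polynomial $q$ of degree $m\ge2$. Then
\[
E_P(F)\asymp P^{-1-\frac1{2m-2}}.
\]
\end{theorem}

Both theorems are proven in Section~\ref{sec:proofs}.
Their lower bounds hold already for nonnegative weights, with sources and targets on a unit sphere.
The next corollary includes four of the test kernels from \cite{RHN2025}.

\begin{corollary}\label{cor:examples}
Let $c>0$ and $0<\alpha<2$ be fixed, and let $P\to\infty$.
\begin{enumerate}[itemsep=0pt]
\item[(i)] For the Gauss kernel $F(r)=\exp(-r^2/(2c^2))$,
\[
E_P(F)=\frac1P\exp\Bigl(-(1+o(1))\sqrt{\log P\,\log\log P}\Bigr).
\]
\item[(ii)] For the inverse multiquadric $F(r)=(c^2+r^2)^{-1/2}$ and the multiquadric $F(r)=-(c^2+r^2)^{1/2}$,
\[
E_P(F)=\frac1P\exp\Bigl(-\sqrt{2\log(1+c^2/2)\,\log P}+\mathcal O(\log\log P)\Bigr).
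\]
\item[(iii)] For the Riesz kernel $F(r)=-r^\alpha$, there are $c_1,c_2>0$ such that, for all large $P$,
\[
\frac{c_1}{P\,(\log P)^{(\alpha+5)/2}}\le E_P(F)\le\frac{c_2}P\Bigl(\frac{\log\log P}{\log P}\Bigr)^{\alpha/2}.
\]
The same bounds with $\alpha=1$ hold for the Laplace kernel $F(r)=\exp(-cr)$.
\end{enumerate}
\end{corollary}

The computations are in Appendix~\ref{app:examples}.
For comparison, we record two elementary bounds for the classes to which the earlier methods belong.
They are proven in Appendix~\ref{app:baselines}.

\begin{proposition}\label{prop:baselines}
Let $F$ be a Gaussian mixture and $P\ge2$.
\begin{enumerate}[itemsep=0pt]
\item[(i)] Let $d=2P$ and fix any distribution of $(\xi_1,\ldots,\xi_P)$.
There is $x\in\Sph^{d-1}$ such that every random $\hat s\in\mathcal R_P$ whose directions have this distribution satisfies $\|s_{\delta_x}-\hat s\|_\ms\ge a_1/(2\sqrt P)$.
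\item[(ii)] There is $\mu\in\mathcal M_{4P}$ such that every random $\hat s=\sum_n\hat w_nF(\|x_n-\cdot\|)$ with at most $P$ nonzero coefficients $\hat w_n\in\R$ satisfies $\|s_\mu-\hat s\|_\ms\ge A_1/(6P)$.
\end{enumerate}
\end{proposition}

\section{Slicing with Adapted Directions}\label{sec:upper}

In this section, $d$ and $\mu=\sum_nw_n\delta_{x_n}\in\mathcal M_d$ are fixed.

\subsection{Method 1: Correction by Sampled Sources}\label{sec:method1}

Draw $I_1,\ldots,I_L$ independently with $\mathbb P(I_l=n)=|w_n|$, and set
\begin{equation}\label{eq:muL}
\mu_L\coloneqq\frac1L\sum_{l=1}^L\sgn(w_{I_l})\,\delta_{x_{I_l}}.
\end{equation}
We apply the exact kernel to $\mu_L$ and an approximate kernel to the difference $\mu-\mu_L$.

\begin{lemma}\label{lem:correction}
Let $H$ be a kernel, and let $\tilde H$ be a random kernel with square integrable values that is independent of $\mu_L$.
Then $\hat s\coloneqq H\mu_L+\tilde H(\mu-\mu_L)$ satisfies $\E\hat s(y)=H\mu(y)$ and
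\[
\E|H\mu(y)-\hat s(y)|^2\le\frac1L\sum_{n=1}^N|w_n|\,\E|H(x_n,y)-\tilde H(x_n,y)|^2,\qquad y\in\B^d.
\]
\end{lemma}
\begin{proof}
With $\Delta=H-\tilde H$, we have $\hat s-H\mu=\Delta\mu_L-\Delta\mu$.
Given $\tilde H$, the value $\Delta\mu_L(y)$ is the average of $L$ independent variables with mean $\Delta\mu(y)$ and second moment $\sum_n|w_n|\Delta(x_n,y)^2$.
Both claims follow by taking the expectation over $\tilde H$.
\end{proof}

Choosing $\tilde H$ as the sliced kernel from \eqref{eq:slicing} gives Algorithm~\ref{alg:corrected}.
As in \cite{RHN2025}, let $\mathcal E_{d,P}[f,F](r)^2$ be the mean square error of this kernel at distance $r$, for independent uniform directions.
By Lemma~\ref{lem:correction}, the output is unbiased for every $f\in C([0,2])$, and
\begin{equation}\label{eq:corrected}
\|s_\mu-\hat s\|_\ms^2\le\frac1L\,\sup_{0\le r\le2}\mathcal E_{d,P}[f,F](r)^2.
\end{equation}
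For $L=P$, the output lies in $\mathcal R_{2P}$, and the additional kernel evaluations cost $\mathcal O(dPM)$, the same order as projecting the targets.
Whenever the error of the sliced kernel is $\mathcal O(P^{-1/2})$, that of the corrected sum is $\mathcal O(P^{-1})$.

\begin{algorithm}[t]
\caption{Corrected Slicing}\label{alg:corrected}
\textbf{Input}: Data $\mu$, basis function $F$, any $f\in C([0,2])$, numbers $P$ and $L$.
\begin{algorithmic}[1]
\State Draw $\mu_L=\sum_n\tilde w_n\delta_{x_n}$ as in \eqref{eq:muL}.
\State Evaluate \eqref{eq:slicing} with the weights $w-\tilde w$ and $P$ independent uniform directions.
\State Add the at most $L$ nonzero terms $\tilde w_nF(\|x_n-y\|)$ at each target $y$.
\end{algorithmic}
\end{algorithm}

\subsection{Method 2: Splitting off Principal Components}\label{sec:method2}

To get below $P^{-1}$, we need a third small factor.
We expand the kernel into powers $\langle\bar x,\bar y\rangle^j$ and treat each power exactly on a subspace of dimension $k\approx P^{1/j}$.
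The remainder has a linear factor whose mean square over the sources is at most $1/(k+1)$.
We keep this factor exact and randomize only the other $j-1$ factors.
The resulting terms are not slices, but each of them is a sum of $j+1$ slices.
This rests on the following classical facts.

\begin{lemma}\label{lem:waring}
Let $V\subseteq\R^d$ be a subspace with $1\le\dim V\le k$, and let $j\ge1$.
\begin{enumerate}[itemsep=0pt]
\item[(i)] There are at most $k^j$ vectors $\xi_l\in V$ such that the powers $\langle\xi_l,\cdot\rangle^j$ span the homogeneous polynomials of degree $j$ on $V$.
\item[(ii)] A polynomial of degree at most $j$ in two linear forms is a sum of $j+1$ polynomials, each in one linear form.
\item[(iii)] For $j\ge2$, a homogeneous polynomial of degree $j$ on $V$ is a sum of at most $(j+1)k^{j-1}$ polynomials, each in one linear form.
\end{enumerate}
\end{lemma}
\begin{proof}
By polarization, the $j$th powers of linear forms span the space in (i), whose dimension is at most $k^j$. We select a basis among them.
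For (ii), let $X,Y$ be the two forms.
By Vandermonde's determinant, the powers $(X+lY)^i$, $l=0,\ldots,j$, span the homogeneous polynomials of degree $i$ in $X,Y$ for every $i\le j$.
For (iii), write the polynomial in coordinates of $V$ as $\sum_iy_iq_i(y)$ with $q_i$ homogeneous of degree $j-1$.
Applying (i) to all $q_i$ gives a representation $\sum_l\langle\zeta_l,y\rangle\langle\xi_l,y\rangle^{j-1}$ with at most $k^{j-1}$ terms, and (ii) applies to each term.
\end{proof}

We also need random features for a power whose second moment grows only polynomially with the degree.
An exponential loss would change the constant in Corollary~\ref{cor:examples}(ii).
We avoid it by pairing a Hermite polynomial with a bounded plane wave.
Let $h_m=\mathrm{He}_m/\sqrt{m!}$ be the orthonormal Hermite polynomials of the standard normal distribution, and set, with $0^0=1$,
\[
\phi_m(\omega,z)\coloneqq\sqrt{\frac{m!}{m^m}}\;\e^{m\|z\|^2/2}\cos\Bigl(\sqrt m\,\langle\omega,z\rangle-\frac{m\pi}2\Bigr).
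\]

\begin{lemma}\label{lem:features}
Let $\omega\sim\mathcal N(0,I_d)$, $m\ge0$, $\|z\|\le1$ and $\|y\|=1$.
Then the random variable $\phi_m(\omega,z)h_m(\langle\omega,y\rangle)$ has mean $\langle z,y\rangle^m$ and second moment at most $\e\sqrt{m+1}$.
\end{lemma}
\begin{proof}
Let $\psi(\omega)=\cos(\sqrt m\langle\omega,z\rangle-m\pi/2)$.
Gaussian integration by parts in the direction $y$ yields
\[
\E[\psi(\omega)\mathrm{He}_m(\langle\omega,y\rangle)]=\E[\partial_y^m\psi(\omega)]
=m^{m/2}\langle z,y\rangle^m\,\E\cos(\sqrt m\langle\omega,z\rangle).
\]
The last expectation is $\e^{-m\|z\|^2/2}$, which gives the mean.
The second claim follows from $\E h_m(\langle\omega,y\rangle)^2=1$ and $\phi_m^2\le m!\,\e^mm^{-m}\le\e\sqrt{m+1}$.
\end{proof}

We call a kernel a \emph{component of degree $j\ge1$ and size $b\ge0$} if it has the form
\begin{equation}\label{eq:component}
H(x,y)=\eta(\|x\|,\|y\|)\langle\bar x,\bar y\rangle^j,\qquad\eta(r,r')=b\,\E_\theta[u_\theta(r)v_\theta(r')],
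\end{equation}
with a random parameter $\theta$ and jointly Borel functions $|u_\theta|,|v_\theta|\le1$ on $[0,1]$.
Let $\Pi_k$ be the orthogonal projection onto the span of $\min\{k,d\}$ leading eigenvectors of
\[
\Sigma\coloneqq\sum_{n=1}^N|w_n|\,\bar x_n\bar x_n^\top.
\]
Since $\Sigma$ is positive semidefinite with trace at most one, its eigenvalues after the $k$th are at most $1/(k+1)$.
Therefore,
\begin{equation}\label{eq:pca}
\sum_{n=1}^N|w_n|\,\langle(I-\Pi_k)\bar x_n,\bar y\rangle^2\le\frac1{k+1}\qquad\text{for all }y\in\B^d.
\end{equation}
The \emph{principal part} of $H$ is $H^{(k)}(x,y)\coloneqq\eta(\|x\|,\|y\|)\langle\Pi_k\bar x,\bar y\rangle^j$.

\begin{proposition}\label{prop:component}
Let $H$ be a component of degree $j$ and size $b$, and let $k,L\ge1$ be integers.
\begin{enumerate}[itemsep=0pt]
\item[(i)] We have $H^{(k)}\mu\in\mathcal R_{k^j}$.
If $j\ge2$ and $\eta(r,r')$ is a constant multiple of $(rr')^j$, then also $H^{(k)}\mu\in\mathcal R_{(j+1)k^{j-1}}$.
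\item[(ii)] There is a random $\hat s\in\mathcal R_{(j+3)L}$ with
\[
\|(H-H^{(k)})\mu-\hat s\|_\ms\le\frac{2j^{5/4}\,b}{L\sqrt{k+1}}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Note that $y\mapsto v(\|y\|)h(\langle z,\bar y\rangle)$ is a slice for every bounded Borel function $v$, polynomial $h$ and $z\in\R^d$.

(i) Apply Lemma~\ref{lem:waring}(i) to the range $V$ of $\Pi_k$.
Each $\langle\Pi_k\bar x_n,\cdot\rangle^j$ is a linear combination of the same powers $\langle\xi_l,\cdot\rangle^j$.
This identity holds on $V$, and hence on $\R^d$, because all vectors involved lie in $V$.
Thus $H^{(k)}\mu(y)=\sum_lv_l(\|y\|)\langle\xi_l,\bar y\rangle^j$ with bounded $v_l$.
In the second case, $H^{(k)}\mu(y)$ is a homogeneous polynomial in $\Pi_ky$, and Lemma~\ref{lem:waring}(iii) applies.

(ii) Let $R=H-H^{(k)}$, $x^\perp=(I-\Pi_k)\bar x$ and $z_t(x)=\Pi_k\bar x+tx^\perp$.
Then $\|z_t(x)\|\le1$ for $t\in[0,1]$, and the fundamental theorem of calculus gives
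\[
R(x,y)=j\,\eta(\|x\|,\|y\|)\,\langle x^\perp,\bar y\rangle\int_0^1\langle z_t(x),\bar y\rangle^{j-1}\,\d t.
\]
Draw $\theta$ from \eqref{eq:component}, $t$ uniformly from $[0,1]$ and $\omega\sim\mathcal N(0,I_d)$ independently, and define
\[
Z(x,y)\coloneqq jb\,u_\theta(\|x\|)\,v_\theta(\|y\|)\,\langle x^\perp,\bar y\rangle\,\phi_{j-1}(\omega,z_t(x))\,h_{j-1}(\langle\omega,\bar y\rangle).
\]
For $y=0$, both $R$ and $Z$ vanish. For $y\ne0$, Lemma~\ref{lem:features} shows that
\[
\E Z(x,y)=R(x,y),\qquad\E Z(x,y)^2\le\e\,j^{5/2}b^2\langle x^\perp,\bar y\rangle^2.
\]
Let $\tilde R$ be the average of $L$ independent copies of $Z$, independent of $\mu_L$, and put $\hat s=R\mu_L+\tilde R(\mu-\mu_L)$.
By Lemma~\ref{lem:correction} and \eqref{eq:pca},
\[
\E|R\mu(y)-\hat s(y)|^2\le\frac{\e\,j^{5/2}b^2}{L^2}\sum_{n=1}^N|w_n|\langle x_n^\perp,\bar y\rangle^2\le\frac{\e\,j^{5/2}b^2}{L^2(k+1)}.
\]
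It remains to count the slices.
Since $H(x,\cdot)$ and $H^{(k)}(x,\cdot)$ are slices, we have $R\mu_L\in\mathcal R_{2L}$.
Moreover, $Z$ is linear in $x^\perp$, so that
\begin{equation}\label{eq:tilted}
Z(\mu-\mu_L)(y)=v_\theta(\|y\|)\,\langle\zeta,\bar y\rangle\,h_{j-1}(\langle\omega,\bar y\rangle)
\end{equation}
with the single vector
\[
\zeta=jb\int u_\theta(\|x\|)\,\phi_{j-1}(\omega,z_t(x))\,x^\perp\,\d(\mu-\mu_L)(x).
\]
By Lemma~\ref{lem:waring}(ii), the function \eqref{eq:tilted} lies in $\mathcal R_{j+1}$.
Altogether, $\hat s\in\mathcal R_{2L+(j+1)L}$.
\end{proof}

For high degrees, we use the known coreset bound from Section~\ref{sec:related}.
Appendix~\ref{app:coreset} derives the following version with signed weights from \eqref{eq:gsw}.

\begin{lemma}\label{lem:coreset}
Let $T$ be a positive semidefinite kernel on $\B^d$ with $T(x,x)\le A$ for all $x$, and let $L\ge1$ be an integer.
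There is a random signed measure $\hat\mu$, supported on at most $8L$ sources, with $\|T\mu-T\hat\mu\|_\ms\le7A/L$.
\end{lemma}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $F$ be a Gaussian mixture. For all integers $J\ge1$ and $P\ge20J^2$,
\[
E_P(F)\le\frac{280}P\Bigl(A_{J+1}+J^6\max_{1\le j\le J}A_jP^{-\frac1{2j}}\Bigr).
\]
\end{theorem}
\begin{proof}
The Poisson tails $Q_j(\lambda)=\sum_{i\ge j}p_i(\lambda)$ increase with $\lambda$ and satisfy $\int Q_j\,\d\nu=A_j$.
Expanding $\e^{\lambda\langle x,y\rangle}$ in \eqref{eq:mixture} gives
\begin{equation}\label{eq:expansion}
F(\|x-y\|)=H_0(x,y)+\sum_{j=1}^\infty H_j(x,y),\qquad x,y\in\B^d,
\end{equation}
where $H_0(x,y)=F(\sqrt{\|x\|^2+\|y\|^2})$ and
\[
H_j(x,y)=\langle\bar x,\bar y\rangle^j\int\sqrt{p_j(\lambda\|x\|^2)\,p_j(\lambda\|y\|^2)}\,\d\nu(\lambda).
\]
Sum and integral can be exchanged, since the integrands sum to at most $Q_1(\lambda)$ by the Cauchy--Schwarz inequality.
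For $r\le1$, we have $p_j(\lambda r^2)\le Q_j(\lambda r^2)\le Q_j(\lambda)$.
Hence $H_j$ is a component of degree $j$ and size $A_j$: in \eqref{eq:component}, draw $\theta$ from $A_j^{-1}Q_j\,\d\nu$ and take
\[
u_\theta(r)=v_\theta(r)=\sqrt{p_j(\theta r^2)/Q_j(\theta)}.
\]

\emph{Degrees $1\le j\le J$.}
Let $L=\lfloor P/(10J^2)\rfloor\ge P/(20J^2)$ and $k_j=\lfloor L^{1/j}\rfloor$, so that $k_j^j\le L$ and $k_j+1\ge L^{1/j}$.
Proposition~\ref{prop:component} approximates $H_j\mu$ by $(j+4)L$ slices with error at most $2j^{5/4}A_jL^{-1-1/(2j)}$.
In total, we use at most $5J^2L\le P/2$ slices, and the errors add up to at most
\[
2J^{9/4}(20J^2)^{3/2}\max_{j\le J}A_jP^{-1-\frac1{2j}}\le180J^6\max_{j\le J}A_jP^{-1-\frac1{2j}}.
\]

\emph{Remaining degrees.}
The function $H_0\mu$ depends only on $\|y\|$ and is one slice.
The kernel $T=\sum_{j>J}H_j$ is positive semidefinite with $T(x,x)\le\int Q_{J+1}\,\d\nu=A_{J+1}$, and each $T(x,\cdot)$ is a slice.
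We apply Lemma~\ref{lem:coreset} with $L'=\lfloor P/20\rfloor\ge P/40$.
This takes $1+8L'\le P/2$ slices and contributes an error of at most $280A_{J+1}/P$.
\end{proof}

\begin{remark}[Evaluation]
For the Gauss kernel, $\nu$ is a point mass, so the radial factors in \eqref{eq:expansion} separate and all profiles are explicit.
Once $\hat s$ is built, a value $\hat s(y)$ takes $\mathcal O(P(d+J))$ arithmetic operations and elementary function calls, regardless of $N$.
One may also start by replacing $\mu$ with $P^4$ sampled sources as in \eqref{eq:muL}.
This adds at most $P^{-2}$ to the error, and the cost of the remaining construction does not depend on $N$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We place the data on $\Sph^{k-1}$ and look at a single space $\mathcal Y_{k,j}$.
There, a slice is described by $k+1$ parameters, whatever its profile.
Kernel sums, in contrast, fill a ball.
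The factor $\sqrt k$ in its radius is what matches the gain from \eqref{eq:pca}.
Let $Y_1,\ldots,Y_D$ be an $L^2(\sigma)$-orthonormal basis of $\mathcal Y_{k,j}$, where $D=D_{k,j}$, and write $\mathbf Y=(Y_1,\ldots,Y_D)$.

\begin{lemma}\label{lem:ball}
For $k\ge3$ and $j\ge2$, the convex hull of $\{\pm\mathbf Y(x):x\in\Sph^{k-1}\}$ contains the closed ball of radius $\sqrt{k/j}$ around the origin of $\R^D$.
\end{lemma}
\begin{proof}
The hull is compact, and its support function at a unit vector $u$ is the maximum $\|Y\|_\infty$ of $|Y|$ on the sphere, where $Y=\langle u,\mathbf Y\rangle$.
On every great circle, $Y$ is a trigonometric polynomial of degree at most $j$.
Bernstein's inequality therefore gives $\|\nabla_{\Sph}Y\|\le j\|Y\|_\infty$ pointwise.
Since $\|Y\|_{L^2(\sigma)}=1$, it follows from \eqref{eq:grad} that $\|Y\|_\infty^2\ge(j+k-2)/j\ge k/j$.
\end{proof}

\begin{proposition}\label{prop:lower}
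Let $F\in C([0,2])$ and $\kappa(t)=F(\sqrt{2-2t})$. Let $k\ge3$ and $j\ge2$ satisfy
\begin{equation}\label{eq:count}
D_{k,j}\ge128\,P(k+1)\log(j+1).
\end{equation}
Then there is a finitely supported probability measure $\mu$ on $\Sph^{k-1}$ with
\[
\dist_{L^2(\sigma)}(s_\mu,\mathcal R_P)\ge\frac12\sqrt{\frac kj}\;|\hat\kappa_{k,j}|.
\]
\end{proposition}
\begin{proof}
We first treat signed weights and $2P$ slices.
By \eqref{eq:funk}, the coefficient vector $\int\hat s\,\mathbf Y\,\d\sigma$ of any $\hat s\in\mathcal R_{2P}$ lies in the range of
\[
\Psi\colon\R^{2P}\times(\R^k)^{2P}\to\R^D,\qquad\Psi(c,\xi)=\sum_{p=1}^{2P}c_p\mathbf Y(\xi_p).
\]
The entries of $\Psi$ are nonzero polynomials of degree $j+1$ in $n_0=2P(k+1)$ variables.
By \eqref{eq:count}, the ratio $\rho=D/n_0$ is at least $64\Lambda$ with $\Lambda=\log(j+1)\ge\log3$.
We claim that
\begin{equation}\label{eq:numeric}
8\log\bigl(4\e(j+1)\rho\bigr)<\rho.
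\end{equation}
As $\rho-8\log\rho$ increases for $\rho>8$, it suffices to check $\rho=64\Lambda$.
Then \eqref{eq:numeric} reads $\log(256\e\Lambda)<7\Lambda$, which follows from $\log(\e\Lambda)\le\Lambda$ and $\log256<6\le6\Lambda$.

By \eqref{eq:warren} and \eqref{eq:numeric}, fewer than $\e^{D/8}$ vectors in $\{-1,1\}^D$ occur as signs of $\Psi$.
By Hoeffding's inequality, at most $2^D\e^{-D/8}$ sign vectors are within Hamming distance $D/4$ of a given one.
So there is $\epsilon\in\{-1,1\}^D$ that differs from every occurring sign vector in at least $D/4$ places.
Consequently,
\begin{equation}\label{eq:far}
\|\tau\epsilon-\Psi(c,\xi)\|\ge\tfrac12|\tau|\sqrt D
\end{equation}
for $\tau\ge0$ and all $(c,\xi)$ at which no entry of $\Psi$ vanishes.
These parameters are dense, so \eqref{eq:far} holds for all $(c,\xi)$.
Replacing $c$ by $-c$ extends it to $\tau<0$.

By Lemma~\ref{lem:ball}, there are finitely supported probability measures $\mu_\pm$ on $\Sph^{k-1}$ and $\vartheta\in[0,1]$ such that $\mu_0=\vartheta\mu_+-(1-\vartheta)\mu_-$ satisfies $\int\mathbf Y\,\d\mu_0=\sqrt{k/(jD)}\,\epsilon$.
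On the sphere, $F(\|x-y\|)=\kappa(\langle x,y\rangle)$.
Hence \eqref{eq:funk} shows that $s_{\mu_0}$ has the coefficient vector $\tau\epsilon$ with $\tau=\hat\kappa_{k,j}\sqrt{k/(jD)}$.
Bessel's inequality and \eqref{eq:far} give, with distances in $L^2(\sigma)$,
\[
\frac12\sqrt{\frac kj}\,|\hat\kappa_{k,j}|\le\dist(s_{\mu_0},\mathcal R_{2P})\le\vartheta\dist(s_{\mu_+},\mathcal R_P)+(1-\vartheta)\dist(s_{\mu_-},\mathcal R_P).
\]
Thus $\mu_+$ or $\mu_-$ has the required property.
\end{proof}

Now we choose the dimension just large enough for \eqref{eq:count}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $j\ge2$ and $P\ge j^{j-1}$.
Assume that $F(\sqrt{2-2t})=\sum_{i\ge0}a_it^i$ on $[-1,1]$, where $\sum_i|a_i|<\infty$ and $a_i\ge0$ for $i\ge j$.
Then, with an absolute constant $c_0>0$,
\[
E_P(F)\ge\frac{c_0\,a_j}{j\log(j+1)}\,P^{-1-\frac1{2j-2}}.
\]
More precisely, the right-hand side is a lower bound for $\dist_{L^2(\sigma)}(s_\mu,\mathcal R_P)$ for some finitely supported probability measure $\mu$ on $\Sph^{k-1}$ with $k\le290jP^{1/(j-1)}$.
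\end{theorem}
\begin{proof}
Define $k_0>0$ by $k_0^{j-1}=256\,j!\,P\log(j+1)$, and let $k=\lceil k_0\rceil$.
We have $\max\{2,j/\e\}\le(j!)^{1/(j-1)}\le j$ and $1\le256\log(j+1)\le289^{j-1}$.
Together with $P^{1/(j-1)}\ge j$, this gives
\[
\max\{4,\,j^2/\e\}\le k_0\le289\,jP^{\frac1{j-1}}.
\]
By \eqref{eq:dim}, we have $D_{k,j}\ge256\,kP\log(j+1)$, so \eqref{eq:count} holds.
Moreover,
\[
(k+j-1)^j\le(k_0+j)^j\le k_0^j\,\e^{j^2/k_0}\le\e^\e k_0^j.
\]
Inserting this into \eqref{eq:eigen}, we obtain
\[
\frac12\sqrt{\frac kj}\,\hat\kappa_{k,j}\ge\frac{a_j\,j!}{2\e^\e k_0^{j-1}\sqrt{jk_0}}
=\frac{a_j}{512\,\e^\e P\log(j+1)\sqrt{jk_0}}.
\]
Since $\sqrt{jk_0}\le17jP^{1/(2j-2)}$, the claim follows from Proposition~\ref{prop:lower} and \eqref{eq:fubini}, with $c_0=(8704\,\e^\e)^{-1}$.
\end{proof}

\begin{remark}[Dimension]
The restriction of a slice to a subspace is a slice.
Hence the same data force the same error $\|s_\mu-\hat s\|_\ms$ in every dimension $d\ge k$.
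For the Gauss kernel, the relevant degree is $j\sim\sqrt{\log P/\log\log P}$, see Appendix~\ref{app:examples}.
The rate in Corollary~\ref{cor:examples}(i) is therefore already the worst case in a dimension $P^{o(1)}$.
In particular, it applies to the regime $P=d\to\infty$, which corresponds to the choice $P=d$ in the experiments of \cite{RHN2025}.
\end{remark}

\section{Matching the Bounds}\label{sec:proofs}

In this section, $c$ and $C$ denote positive constants independent of $P$ that may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For fixed $J$, Theorem~\ref{thm:upper} gives $\limsup_{P\to\infty}PE_P(F)\le280A_{J+1}$, and $A_{J+1}\to0$ as $J\to\infty$.
For the second claim, apply Theorem~\ref{thm:lower} with a fixed $j$ such that $1/(2j-2)<\varepsilon$.

(ii) Let $J$ be the largest integer with $(J+1)^J\le P$.
Then $J\sim\log P/\log\log P$, so $20J^2\le P$ and $J\le\log P$ for large $P$.
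From $P<(J+2)^{J+1}$ and $(J+2)^{1/J}\le3$, we get
\begin{equation}\label{eq:J}
P^{\frac1{2J}}\le3\sqrt J.
\end{equation}
Set $B=\max_{1\le j\le J}a_jP^{-1/(2j)}$.
By the assumption and \eqref{eq:J}, we have $A_J\le C_0J^\gamma a_J\le3C_0J^{\gamma+1}B$.
Since $a_j\le A_J$ for $j>J$, it follows that
\begin{equation}\label{eq:B}
B\le P\beta_P\le3C_0J^{\gamma+1}B.
\end{equation}
Theorem~\ref{thm:upper} now yields
\[
PE_P(F)\le280\bigl(A_J+C_0J^{\gamma+6}B\bigr)\le CJ^{\gamma+6}P\beta_P.
\]
For the lower bound, note that the moments $j!\,a_j=\int\lambda^j\e^{-\lambda}\,\d\nu(\lambda)$ are log-convex in $j\ge1$ by the Cauchy--Schwarz inequality.
Hence $(j+1)a_{j+1}\ge(2a_2/a_1)\,a_j$.
For $j\le J$, we have $(j+1)^j\le P$, so Theorem~\ref{thm:lower} applies in degree $j+1$ and gives
\[
PE_P(F)\ge\frac{c_0\,a_{j+1}}{(j+1)\log(j+2)}\,P^{-\frac1{2j}}\ge cJ^{-3}a_jP^{-\frac1{2j}}.
\]
Taking the maximum over $j\le J$ and using \eqref{eq:B}, we obtain $E_P(F)\ge cJ^{-\gamma-4}\beta_P$.
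\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Since $E_P(F)$ is nonincreasing in $P$ and at most $\max_{[0,2]}|F|$, it suffices to consider large $P$.
The polynomial $q(2-2t)$ has degree $m$.
After replacing $F$ by $-F$ if necessary, its leading coefficient is positive, and Theorem~\ref{thm:lower} with $j=m$ gives the lower bound.

For the upper bound, Taylor's formula yields
\[
F(\|x-y\|)=\sum_{j=0}^m\eta_j(\|x\|,\|y\|)\langle\bar x,\bar y\rangle^j,\qquad\eta_j(r,r')=\frac{(-2rr')^j}{j!}\,q^{(j)}(r^2+r'^2).
\]
The term $j=0$ contributes one slice.
Each $\eta_j$ is a finite linear combination of monomials in $r$ and $r'$.
So every term with $j\ge1$ is a component whose size depends only on $q$.
Moreover, $\eta_m$ is a multiple of $(rr')^m$.
Given $L\ge1$, we apply Proposition~\ref{prop:component} to all these terms with $k=\lfloor L^{1/(m-1)}\rfloor$.
The principal parts need at most $k^j\le L$ slices for $j<m$, and at most $(m+1)k^{m-1}\le(m+1)L$ slices for $j=m$.
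Including the remainders, we use at most $C_mL$ slices with a constant $C_m$ depending only on $m$.
The error is at most $CL^{-1}(k+1)^{-1/2}\le CL^{-1-1/(2m-2)}$.
The choice $L=\lfloor P/C_m\rfloor$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For Gaussian mixtures on the unit ball, adapting the slices to the data doubles the dimension-free convergence exponent from $1/2$ to $1$, and no choice of directions and profiles raises it further.
Adapted slices still outperform weighted subsets of the sources in the worst case, by a factor that tends to infinity.
We determined the logarithm of this factor asymptotically for the Gauss kernel and the (inverse) multiquadric.
For the Laplace and Riesz kernels, the factor lies between two powers of $\log P$, and the exact power remains open.

The constants in Theorem~\ref{thm:upper} are large, so the gain beyond $P^{-1}$ is asymptotic.
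Algorithm~\ref{alg:corrected} has no hidden constant in its bound \eqref{eq:corrected} and is the natural candidate for numerical tests, which we have not carried out.
Finally, the lower bounds count slices.
They do not bound the running time of methods of a different form, such as those based on space partitions.

\appendix
\section{Additional Proofs}

\subsection{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

In each case, $v\mapsto F(0)-F(\sqrt v)$ is a nonconstant Bernstein function of sublinear growth.
Its L\'evy--Khintchine representation is \eqref{eq:mixture}, so $F$ is a Gaussian mixture.
We write $\ell=\log P$.

\paragraph{Part (i)}
Here $a_j=p_j(\lambda)$ with $\lambda=c^{-2}$, and $A_j\le\e^\lambda a_j$.
By Theorem~\ref{thm:main}(ii),
\begin{equation}\label{eq:min}
-\log(PE_P(F))=\inf_{j\ge1}\Bigl(\log\frac1{a_j}+\frac\ell{2j}\Bigr)+\mathcal O(\log\ell).
\end{equation}
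Moreover, $0\le\log(1/a_j)=j\log j+\mathcal O(j)$.
The choice $j=\lceil\sqrt{\ell/\log\ell}\,\rceil$ shows that the infimum is at most $(1+o(1))\sqrt{\ell\log\ell}$.
If $j\le\sqrt\ell/\log\ell$, then $\ell/(2j)$ alone exceeds $\sqrt{\ell\log\ell}$ for large $\ell$.
For all other $j$, we have $\log(1/a_j)\ge(\frac12-o(1))\,j\log\ell$ uniformly.
The inequality of arithmetic and geometric means then gives the lower bound $(1-o(1))\sqrt{\ell\log\ell}$.

\paragraph{Part (ii)}
Let $\varrho=1+c^2/2$, so that $c^2+2-2t=2\varrho(1-t/\varrho)$.
The binomial series gives $a_j\asymp j^{-1/2}\varrho^{-j}$ and $a_j\asymp j^{-3/2}\varrho^{-j}$, respectively.
In both cases $A_j\asymp a_j$, so \eqref{eq:min} holds.
For all $j$, we have $j\log\varrho+\ell/(2j)\ge\sqrt{2\ell\log\varrho}$.
For $j=\lceil\sqrt{\ell/(2\log\varrho)}\,\rceil$, the two sides differ by at most $\log\varrho$, and the power of $j$ contributes $\mathcal O(\log\ell)$.

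\paragraph{Part (iii)}
For the Riesz kernel, the binomial series gives $a_j\asymp j^{-1-\alpha/2}$.
For the Laplace kernel, we have
\[
\e^{-c\sqrt{2-2t}}=\cosh(c\sqrt{2-2t})-\sqrt{1-t}\;\chi(t),
\]
where the first term and $\chi$ are entire and $\chi(1)=c\sqrt2$.
Darboux's method and $a_j>0$ give $a_j\asymp j^{-3/2}$.
In both cases, $A_j\asymp j^{-\alpha/2}$.

For the upper bound, take $J=\lfloor\ell/(14\log\ell)\rfloor$ in Theorem~\ref{thm:upper}.
Then $P^{-1/(2j)}\le\ell^{-7}$ for $j\le J$, and hence
\[
PE_P(F)\le280\,(A_{J+1}+A_1\ell^{-1})\le c_2\Bigl(\frac{\log\ell}\ell\Bigr)^{\alpha/2}.
\]
For the lower bound, take $J$ as in \eqref{eq:J} and apply Theorem~\ref{thm:lower} with $j=J+1$.
This bounds $PE_P(F)$ from below by a positive multiple of $J^{-(\alpha+5)/2}/\log(J+2)$.
The claim follows from $J\log(J+1)\le\ell$.
\qed

\subsection{Proof of Proposition~\ref{prop:baselines}}\label{app:baselines}

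\paragraph{Part (i)}
Let $V$ be the span of the directions and $\kappa(t)=F(\sqrt{2-2t})$.
By \eqref{eq:funk}, the orthogonal projection of $s_{\delta_x}$ onto $\mathcal Y_{d,1}$ is $d\,\hat\kappa_{d,1}\langle x,\cdot\rangle$, and that of $\hat s$ is $\langle z,\cdot\rangle$ for some $z\in V$.
Since $d\,\hat\kappa_{d,1}\ge a_1$ by \eqref{eq:eigen}, we obtain from \eqref{eq:fubini} that
\[
\|s_{\delta_x}-\hat s\|_\ms^2\ge\frac{a_1^2}d\,\E\dist(x,V)^2.
\]
As $\dim V\le d/2$, the mean of $\E\dist(x,V)^2$ over $x\in\Sph^{d-1}$ is at least $1/2$.
So the right-hand side is at least $a_1^2/(4P)$ for some $x$.

\paragraph{Part (ii)}
Let $x_1,\ldots,x_{4P}$ be orthonormal and $w_n=(-1)^n/(4P)$.
Then $F(\|x_n-x_m\|)=F(\sqrt2)+A_1\delta_{n,m}$ and $s_\mu(x_m)=A_1w_m$.
Each realization of $\hat s$ takes the same value at all $x_m$ with $\hat w_m=0$.
Among these points, at least $P$ have positive and at least $P$ have negative weight $w_m$.
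Therefore,
\[
\frac1{4P}\sum_{m=1}^{4P}|s_\mu(x_m)-\hat s(x_m)|^2\ge\frac12\Bigl(\frac{A_1}{4P}\Bigr)^2\ge\Bigl(\frac{A_1}{6P}\Bigr)^2.
\]
Taking expectations gives the claim.
\qed

\subsection{Proof of Lemma~\ref{lem:coreset}}\label{app:coreset}

We may assume that all $w_n$ are nonzero.
Write $T(x,y)=A\langle\Phi(x),\Phi(y)\rangle$ with a feature map $\Phi$ satisfying $\|\Phi(x)\|\le1$.
Decompose $L|w_n|=m_n+\vartheta_n$ with integers $m_n\ge0$ and $\vartheta_n\in[0,1)$.
We apply \eqref{eq:gsw} to
\[
v_n=2^{-1/2}\bigl(\sgn(w_n)\Phi(x_n),\,1\bigr),\qquad z_n^0=2\vartheta_n-1.
\]
Put $b_n=(1+z_n)/2\in\{0,1\}$ and $\hat\mu=L^{-1}\sum_n\sgn(w_n)(m_n+b_n)\delta_{x_n}$.
Since $b_n-\vartheta_n=(z_n-z_n^0)/2$, the choices $u=(\Phi(y),0)$ and $u=(0,1)$ give
\[
\E|T\mu(y)-T\hat\mu(y)|^2\le\frac{20A^2}{L^2},\qquad\E\Bigl(\sum_{n=1}^N(m_n+b_n)-L\Bigr)^2\le20.
\]
By Markov's inequality, the event $\sum_n(m_n+b_n)\le L+7$ has probability at least $1-20/49>1/2$.
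On this event, $\hat\mu$ has at most $L+7\le8L$ atoms.
Conditioning on it at most doubles the mean square error at each $y$, and $\sqrt{40}\le7$.
\qed

\end{document}
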